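# Inverse Continuous-Time Linear Quadratic Regulator: A Short Proof of Control Cost Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a finite-horizon, continuous-time linear quadratic regulator whose dynamics, optimal feedback matrix, and state and terminal costs are known exactly. Cao, Li, Zou and Hu determined when these data fix the control cost matrix, and described the solutions when they do not. This paper gives a simpler proof of their theorem. The data prescribe exactly one block column of the unknown matrix, and the solutions are read off from the resulting block form. The proof also removes the hypothesis from their test for positive definiteness. The same block form gives their reconstruction from a single time point, without assuming that the Riccati solution is nonsingular. A parallel argument gives their solution spaces for the state or the terminal cost when the other two costs are known.

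**Keywords** Inverse optimal control, Linear quadratic regulator, Schur complement.

## 1 Introduction

Inverse optimal control, which goes back to Kalman [1], asks which costs make an observed controller optimal. For the linear quadratic regulator (LQR), the unknowns are a control cost $R$, a state cost $Q$ and a terminal cost $F$.

Jameson and Kreindler [2] studied the relation $B^{\rm T}P=-RK$ between the feedback matrix $K$ and the Riccati solution $P$ as a matrix equation. Khatri and Mitra [3] described the Hermitian and nonnegative definite solutions of such equations by generalized inverses, and the particular solutions in Section 3 are of their type. Li, Yao and Hu [4] characterized the constant pairs $(Q,F)$ that generate a given $K(t)$ when $R=I$ and the system is controllable. Cao, Li, Zou and Hu [5] treated unknown $R$ and uncontrollable systems. More recently, Yu and Ni [6] allowed unknown dynamics, with $F$ a known multiple of $Q$.

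By the main theorem of [5] we mean its Theorem 3.1, which gives the necessary and sufficient condition for unique recovery of $R$ together with the solution space. We know of no proof besides the original one. That proof passes to an integrated equation $L_1R=L_2$, notes its consistency, and verifies a proposed solution through Moore–Penrose identities. It then changes basis to decide positive definiteness under an additional hypothesis.

This paper makes three contributions.

1. We prove the main theorem without solving the integrated equation or verifying a candidate. Subtracting the true cost shows that one block column of $R$ is prescribed and nothing else. Uniqueness, the parametrization and the positivity test then come from a single block matrix, and the additional hypothesis disappears.
2. The same block matrix gives [5, Theorem 3.5]. This dispenses with the criterion of [2], the eigenvector analysis of $BK$, and the case distinctions used in [5].
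3. We prove [5, Theorem 4.3] by cancelling a matrix exponential instead of differentiating a vectorized equation $n^2$ times.

The ingredients are classical. The adapted basis and the Schur complement appear in the last step of the proof in [5], whereas here they carry the whole argument. Subtracting two candidate costs is a standard device, used for $(Q,F)$ in [4, 5]. So is the description of the kernel of a Gramian, which [6, Theorem 3.3] uses to identify the dynamics.

Section 2 states the problems. Section 3 treats $R$, Section 4 treats $Q$ and $F$, and Section 5 concludes.

*Notations*: All matrices are real. The positive semi-definite and positive definite cones are $\mathbb S^n_+$ and $\mathbb S^n_{++}$. We write $M^\dagger$ for the Moore–Penrose inverse, $\otimes$ for the Kronecker product, and $\operatorname{vec}$ for column stacking. The sign $\equiv$ means equality on the whole horizon. Blocks of size zero are omitted, and conditions on them are regarded as satisfied.

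## 2 Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $h=t_f-t_0>0$. For $Q,F\in\mathbb S^n_+$ and $R\in\mathbb S^m_{++}$, the forward problem is

$$
\min_u\; x(t_f)^{\rm T}Fx(t_f)+\int_{t_0}^{t_f}(x^{\rm T}Qx+u^{\rm T}Ru)\,dt,\qquad \dot x=Ax+Bu,\quad x(t_0)=x_0 .
$$

By standard LQR theory [7], the Riccati equation

$$
-\dot P=A^{\rm T}P+PA-PBR^{-1}B^{\rm T}P+Q,\qquad P(t_f)=F, \tag{1}
$$

has a unique solution on $[t_0,t_f]$, with values in $\mathbb S^n_+$. The minimal cost from state $x$ at time $t$ is $x^{\rm T}P(t)x$. It is attained by the feedback $u=Kx$, where $K=-R^{-1}B^{\rm T}P$. We say that $(Q,F,R)$ *generates* $K$.

As in [5], the pair $(A,B)$ is known, and the observed $K$ is generated by some true cost.

**Problem 2.1** Let $(Q,F,R^\star)$ generate $K$. Given $K$, $Q$ and $F$, find all $R\in\mathbb S^m_{++}$ such that $(Q,F,R)$ generates $K$.

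Here the true Riccati solution $P$ can be computed from the data, since it is the unique solution of the linear equation

$$
-\dot P=A^{\rm T}P+P(A+BK)+Q,\qquad P(t_f)=F. \tag{2}
$$

A matrix $R\succ0$ solves Problem 2.1 if and only if

$$
B^{\rm T}P(t)=-RK(t)\quad\text{for all }t\in[t_0,t_f]. \tag{3}
$$

Indeed, (3) turns (2) into (1). Conversely, if $(Q,F,R)$ generates $K$, its Riccati solution satisfies (2) and therefore equals $P$.

**Problem 2.2** Let $(Q^\star,F^\star,R)$ generate $K$. Given $K$, $R$ and one of $Q^\star,F^\star$, find all values of the other matrix in $\mathbb S^n_+$ for which the triple generates $K$.

We use two textbook facts from linear algebra [8]. The main theorem needs only the first.

- **(S)** *Schur complement test.* If $X\succ0$ and $Z=Z^{\rm T}$, then $\begin{bmatrix}X&Y\\Y^{\rm T}&Z\end{bmatrix}\succ0$ if and only if $Z\succ Y^{\rm T}X^{-1}Y$.
- **(CH)** For an $n\times n$ matrix $A$, we have $Me^{A\tau}N=0$ on $[0,h]$ if and only if $MA^jN=0$ for $0\le j<n$. This follows from the exponential series and the Cayley–Hamilton theorem.

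## 3 Reconstruction of $R$

Throughout this section we are in the setting of Problem 2.1. We first use the whole trajectory of $K$. Following [5], put

$$
L_1=\int_{t_0}^{t_f}KK^{\rm T}dt,\qquad L_2=-\int_{t_0}^{t_f}KPB\,dt,\qquad
\bar R=L_1^\dagger L_2+L_2^{\rm T}L_1^\dagger-L_1^\dagger L_1L_2^{\rm T}L_1^\dagger .
$$

Let the columns of $V_1$ and $V_2$ be orthonormal bases of the null space and the range of $L_1$, respectively. The following theorem contains every assertion of [5, Theorem 3.1].

**Theorem 3.1** *In Problem 2.1, the following statements hold.*

1. *Equation (3) has a unique solution if and only if the rows of $K$ are linearly independent as functions on $[t_0,t_f]$. The solution is then $L_1^{-1}L_2$. This holds whether $R$ ranges over all matrices, symmetric matrices or positive definite matrices.*
2. *Uniqueness requires $B$ to have full column rank.*
3. *The symmetric solutions of (3) are exactly the matrices $\bar R+V_1ZV_1^{\rm T}$ with $Z=Z^{\rm T}$.*
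4. *Such a matrix is positive definite, and hence solves Problem 2.1, if and only if*

$$
Z\succ(V_1^{\rm T}\bar RV_2)(V_2^{\rm T}\bar RV_2)^{-1}(V_2^{\rm T}\bar RV_1)-V_1^{\rm T}\bar RV_1. \tag{4}
$$

*The inverse in (4) always exists, and the last term is always zero.*

*Proof* Substituting $B^{\rm T}P=-R^\star K$ gives $L_2=L_1R^\star$ and turns (3) into $(R-R^\star)K\equiv0$. Since $K$ is continuous and $v^{\rm T}L_1v=\int\|K^{\rm T}v\|^2dt$, the conditions $v^{\rm T}K\equiv0$, $L_1v=0$ and $v^{\rm T}V_2=0$ are equivalent. Applying this to the rows of $R-R^\star$, we obtain

$$
R\text{ solves (3)}\iff RV_2=R^\star V_2. \tag{5}
$$

Write matrices in the orthonormal basis $[V_2\ \ V_1]$. Then (5) says that $R$ has the same first block column as $R^\star$. The symmetric solutions are therefore

$$
R=\begin{bmatrix}X&Y\\Y^{\rm T}&Z\end{bmatrix},\qquad Z=Z^{\rm T}\text{ arbitrary}, \tag{6}
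$$

where $X=V_2^{\rm T}R^\star V_2\succ0$ and $Y=V_2^{\rm T}R^\star V_1$. In this basis the projector $\Pi=L_1^\dagger L_1=L_1L_1^\dagger$ is $\operatorname{diag}(I,0)$, so

$$
\bar R=\Pi R^\star+R^\star\Pi-\Pi R^\star\Pi=\begin{bmatrix}X&Y\\Y^{\rm T}&0\end{bmatrix}.
$$

Thus statement 3 is (6), and statement 4 is (S).

If the rows of $K$ are independent, then $L_1$ and $V_2$ are invertible, and (5) gives $R=R^\star=L_1^{-1}L_2$. Otherwise the block $Z$ is present, and (4) gives infinitely many positive definite solutions. This proves statement 1. Finally, if $Bw=0$ with $w\neq0$, then $(R^\star w)^{\rm T}K=-(Bw)^{\rm T}P\equiv0$ is a nontrivial relation among the rows of $K$. This proves statement 2. ∎

**Remark 3.2** In [5], the test (4) is stated under the hypothesis $\bar R\succ0$. The zero diagonal block of $\bar R$ shows that this hypothesis fails whenever the solution is not unique. Removing it is therefore what makes the test applicable.

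For example, take $A=0$, $B=R^\star=I_2$ and $Q=F=\operatorname{diag}(1,0)$. Then $P\equiv-K\equiv\bar R=\operatorname{diag}(1,0)$, and (4) gives the solutions $\operatorname{diag}(1,z)$ with $z>0$.

This example also shows that full column rank of $B$ does not suffice for uniqueness. The exact condition can be checked before $K$ is observed.

**Proposition 3.3** *Problem 2.1 has a unique solution if and only if no nonzero $w$ satisfies $(Q+F)A^jBw=0$ for all $0\le j<n$.*

*Proof* Since $K^{\rm T}R^\star w=-PBw$, the rows of $K$ are dependent exactly when $PBw\equiv0$ for some $w\ne0$. Now $P(t)x=0$ if and only if the minimal cost from $x$ at time $t$ is zero. As $R^\star\succ0$, this means that the input $u=0$ has zero cost. That holds for every $t$ exactly when $Qe^{A\tau}x=Fe^{A\tau}x=0$ on $[0,h]$. Since $Q,F\succeq0$, this is equivalent to $(Q+F)e^{A\tau}x=0$ on $[0,h]$. Take $x=Bw$ and apply (CH) and Theorem 3.1. ∎

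We next use a single time point. For $P(t)\succ0$, the following result is [5, Theorem 3.5].

**Theorem 3.4** *In Problem 2.1, fix $t\in[t_0,t_f]$ and write $K=K(t)$, $P=P(t)$ and $r=\operatorname{rank}K$. The positive definite solutions of $B^{\rm T}P=-RK$ at this time are exactly*

$$
R=R_0+WW^{\rm T},\qquad R_0=-B^{\rm T}P(PBK)^\dagger PB,
$$

*where $W\in\mathbb R^{m\times(m-r)}$ has independent columns and $K^{\rm T}W=0$. If $P\succ0$, then $r=\operatorname{rank}B$.*

*Proof* Now let $V_2$ and $V_1$ be orthonormal bases of $\operatorname{range}K$ and $\operatorname{null}K^{\rm T}$. The equation again reads $RV_2=R^\star V_2$, so its symmetric solutions are given by (6).

Write $K=V_2C$, where $C$ has full row rank, and put $M=-PBK=K^{\rm T}R^\star K=C^{\rm T}XC$. Cancelling the outer factors $C^{\rm T}$ and $C$ in $MM^\dagger M=M$ gives $CM^\dagger C^{\rm T}=X^{-1}$. Hence

$$
R_0=R^\star KM^\dagger K^{\rm T}R^\star=R^\star V_2X^{-1}V_2^{\rm T}R^\star=\begin{bmatrix}X&Y\\Y^{\rm T}&Y^{\rm T}X^{-1}Y\end{bmatrix}.
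$$

By (S), the positive definite solutions are $R_0+V_1DD^{\rm T}V_1^{\rm T}$ with $D$ invertible. The matrices $W=V_1D$ are exactly those in the statement. The last assertion follows from $K=-(R^\star)^{-1}B^{\rm T}P$. ∎

**Remark 3.5** At $t=t_f$ we have $P=F$, so Theorem 3.4 applies there even if $Q$ is unknown. In particular, $\operatorname{rank}(FB)=m$ implies $R^\star=-B^{\rm T}F(FBK(t_f))^\dagger FB$.

## 4 Reconstruction of $Q$ and $F$

We turn to Problem 2.2. Put $\Gamma=[B,AB,\dots,A^{n-1}B]$, and write $S_\tau=e^{A^{\rm T}\tau}Se^{A\tau}$ for an $n\times n$ matrix $S$. The solution spaces in [5] are expressed through

$$
\tilde A=-I\otimes A-A\otimes I,\qquad \tilde B=I\otimes B,\qquad \tilde\Gamma_c=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{n^2-1}\tilde B].
$$

We need these three matrices only to match that formulation.

**Lemma 4.1** *For symmetric $S$,*

$$
S_\tau B=0\text{ on }[0,h]\iff S\Gamma=0\iff\tilde\Gamma_c^{\rm T}\operatorname{vec}S=0 .
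$$

*Proof* For the first equivalence, cancel the invertible factor $e^{A^{\rm T}\tau}$ and apply (CH). The first and third conditions are equivalent by (CH) for $\tilde A^{\rm T}$, because $\operatorname{vec}(B^{\rm T}S_\tau)=\tilde B^{\rm T}e^{-\tilde A^{\rm T}\tau}\operatorname{vec}S$. ∎

The data enter through the function

$$
E(\tau)=-K(t)^{\rm T}R+\int_t^{t_f}e^{A^{\rm T}(s-t)}K(s)^{\rm T}RK(s)e^{A(s-t)}B\,ds,\qquad t=t_f-\tau .
$$

If $(A,B)$ is controllable, the Gramian $G=\int_0^he^{A\tau}BB^{\rm T}e^{A^{\rm T}\tau}d\tau$ is invertible by (CH). In that case the linear map

$$
\mathcal L[H]=\Big(\int_0^he^{-A^{\rm T}\tau}H(\tau)B^{\rm T}e^{A^{\rm T}\tau}d\tau\Big)G^{-1}
$$

sends the function $\tau\mapsto S_\tau B$ to $S$.

**Theorem 4.2** *In Problem 2.2, let $Q,F\in\mathbb S^n_+$.*

1. *The triple $(Q,F^\star,R)$ generates $K$ if and only if $(Q-Q^\star)\Gamma=0$.*
2. *The triple $(Q^\star,F,R)$ generates $K$ if and only if $(F-F^\star)\Gamma=0$.*
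3. *If $(A,B)$ is controllable, the missing matrix is unique and is given by*

$$
Q^\star=\mathcal L[E']-A^{\rm T}F^\star-F^\star A,\qquad
F^\star=\mathcal L\Big[E(\tau)-\int_0^\tau Q^\star_\sigma B\,d\sigma\Big].
$$

*Proof* Let $\Sigma$ be the solution, necessarily symmetric, of the linear equation

$$
-\dot\Sigma=A^{\rm T}\Sigma+\Sigma A+Q-K^{\rm T}RK,\qquad\Sigma(t_f)=F .
$$

If $(Q,F,R)$ generates $K$, its Riccati solution satisfies this equation, so $\Sigma B\equiv-K^{\rm T}R$. Conversely, that identity makes $\Sigma$ a solution of (1) with feedback matrix $K$. By variation of constants, $(Q,F,R)$ therefore generates $K$ if and only if

$$
F_\tau B+\int_0^\tau Q_\sigma B\,d\sigma=E(\tau)\quad\text{on }[0,h]. \tag{7}
$$

Subtract the same identity for $(Q^\star,F^\star)$. If $F=F^\star$, the result is equivalent, by differentiation, to $(Q-Q^\star)_\tau B\equiv0$. If $Q=Q^\star$, it reads $(F-F^\star)_\tau B\equiv0$. Lemma 4.1 gives statements 1 and 2, and uniqueness follows when $\Gamma$ has rank $n$.

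For the formulas, apply $\mathcal L$ to (7) for the true pair and to its derivative, which is $(Q^\star+A^{\rm T}F^\star+F^\star A)_\tau B=E'(\tau)$. ∎

**Remark 4.3** By Lemma 4.1, statements 1 and 2 are [5, Theorem 4.3]. Uniqueness for controllable systems goes back to [4]. The formulas in statement 3 are alternatives to the vectorized expressions in [5, Section 4], which we do not rederive.

## 5 Conclusions and Future Work

When $Q$ and $F$ are known, an exact optimal feedback matrix determines $R$ on the span of the columns of all the matrices $K(t)$, and leaves the complementary diagonal block free up to positive definiteness. This observation proves the main theorem of [5] with an unconditional positivity test, and it also proves the single-time version. When $R$ and one of $Q,F$ are known, the reachable subspace plays the same role for the remaining matrix. Noisy observations are not treated here. A natural next question is how accurately the prescribed block column can be estimated when $L_1$ is nearly singular.
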